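# THE NUMBER OF PIECES OF THE CONSTRAINED LINEAR-QUADRATIC REGULATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time linear-quadratic regulator with polyhedral control constraints has a smooth Hamiltonian and a piecewise linear-quadratic value function. The growth of the number of pieces with the horizon $N$ is studied for fixed time-invariant data, with no state constraints and with all initial states allowed. For $m$ controls confined to $[-1,1]$, the worst-case exponential rate is shown to be exactly $2^m$. No problem has more than a polynomial multiple of $2^{mN}$ critical regions, although there are $3^{mN}$ candidates, while stable plants with positive definite weights, of large but fixed dimension, come arbitrarily close to this rate. For the same constraints, an observability condition that holds for almost all data forces subexponential growth. In contrast, for one control confined to $[0,1]$, at least $2^N$ regions occur on an open set of three-dimensional problems. In continuous time, a five-dimensional problem with nonnegative controls and a smooth Hamiltonian is given whose value function has exponentially many points of nonanalyticity on a fixed segment.

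**Key words.** optimal control, differentiable Hamiltonian, piecewise linear-quadratic function, explicit model predictive control, critical region, parametric quadratic programming

**AMS subject classifications.** 49N10, 49N35, 90C20, 90C31

## 1. Introduction.

Given an initial state $\xi\in\mathbb R^n$ and a horizon $N\ge1$, consider the constrained linear-quadratic regulator

$$
\begin{aligned}
\mathcal P_N(\xi):\quad&\text{minimize}\quad J_N(\xi,u)=\frac12\sum_{k=0}^{N-1}\left(x_k\cdot Qx_k+u_k\cdot Ru_k\right)+\frac12x_N\cdot Gx_N\\
&\text{subject to}\quad x_{k+1}=Ax_k+Bu_k,\quad u_k\in U,\quad x_0=\xi .
\end{aligned}\tag{1}
$$

Throughout, $Q$ and $G$ are symmetric positive semidefinite, $R$ is symmetric positive definite, and $U\subset\mathbb R^m$ is nonempty and polyhedral. None of the data depend on $k$ or $N$. The *Hamiltonian*

$$
H(x,y)=y\cdot Ax-\tfrac12x\cdot Qx+\max_{u\in U}\left\{y\cdot Bu-\tfrac12u\cdot Ru\right\}
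$$

has a Lipschitz continuous gradient, in spite of the hard constraints.

For convex problems in continuous time, Goebel [8] proved that such smoothness of the Hamiltonian and of the terminal cost passes to the value function and makes the optimal feedback Lipschitz. He also showed that piecewise linear-quadratic structure can be lost. In discrete time this structure survives. The state space splits into finitely many polyhedral *critical regions*, on each of which the *value function* $V_N(\xi)=\min_uJ_N(\xi,u)$ is quadratic and the optimal control is affine. Explicit model predictive control computes and stores these pieces; see Bemporad et al. [2] and Seron, De Doná, and Goodwin [19]. Its cost is governed by the number $\nu(N)$ of regions.

For $U=[-1,1]^m$, each of the $mN$ control components is at its lower bound, at its upper bound, or in between. Hence $\nu(N)\le3^{mN}$. This count ignores time invariance and the fact that the solutions depend on only $n$ parameters. If each constraint switched along a single hyperplane, there would be $O(N^n)$ regions. The structure of the active sets has been studied by Mönnigmann [15], and computable overestimates of their number by Ferlez and Shoukry [5], but to our knowledge the true worst-case growth for a fixed plant has not been determined. We prove that

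$$
\sup\ \limsup_{N\to\infty}\ \nu(N)^{1/N}=2^m ,\tag{2}
$$

where the supremum is over all dimensions $n$ and all data with $U=[-1,1]^m$. It is unchanged if $A$ is required to be stable and $Q$, $G$ positive definite, or if regions on which $V_N$ has the same Hessian are counted only once.

Section 2 gives small examples with exponentially many regions and feedback gains. For comparison, exponential lower bounds are known for parametric programs based on Goldfarb's deformed cube (Amenta and Ziegler [1], Gärtner, Jaggi, and Maria [7]) and for the Lasso (Mairal and Yu [14]). The former use constraints that couple consecutive variables, and the latter uses data that change with the size of the problem. Neither device is available in (1). Our small examples hide a tent map in a heavily discounted problem. That discounting permits chaotic optimal policies is an idea from economics; see Boldrin and Montrucchio [3] and Nishimura and Yano [16].

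Section 3 proves the lower bound in (2) by another mechanism. Along rapidly decaying controls, and for suitable initial states, a strongly convex cost can have the optimality conditions of a concave one. The plants constructed there have uncontrollable stable modes, and the initial states used grow with $N$. Some unboundedness is to be expected: for a stable plant with the Riccati terminal weight and $0\in\operatorname{int}U$, the solution on a bounded set stops changing for large $N$; see Chmielewski and Manousiouthakis [4].

Section 4 contains the upper bounds. Over all initial states, stable plant or not, the optimal controls form only polynomially many tight clusters. Exponential growth is therefore a feature of exact representation, and it can come only from faces of $U$ that meet at a point. A similar role of multiplicity is known for the entropy of piecewise affine maps; see Kruglikov and Rypdal [12]. Rockafellar's monotonicity property of Hamiltonian trajectories [17], which also underlies [8], then shows that for $U=[-1,1]^m$ exponential growth is exceptional.

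Section 5 returns to continuous time, in the extended linear-quadratic format of Rockafellar [18], and strengthens Example 3.4 of [8]. Two lemmas from convex analysis are proved in section 6.

## 2. Critical regions and first examples.

As $J_N(\xi,\cdot)$ is strongly convex, $\mathcal P_N(\xi)$ has a unique solution $u(\xi)$, continuous in $\xi$. Write $\gamma(\xi)=\nabla_uJ_N(\xi,u(\xi))$, and let $*$ denote transposition. Along the optimal trajectory,

$$
\gamma_k=Ru_k-B^*y_{k+1},\qquad y_k=A^*y_{k+1}-Qx_k,\qquad y_N=-Gx_N,\tag{3}
$$

and $y_k=-\nabla V_{N-k}(x_k)$. A feasible $u$ is optimal if and only if each $u_k$ minimizes over $U$ the linear function given by $\nabla_{u_k}J_N(\xi,u)$.

The *pattern* of $\xi$ is the sequence of faces of $U$ whose relative interiors contain $u_0(\xi),\dots,u_{N-1}(\xi)$. A *critical region* is the closure of the set of states with a given pattern, provided this set has interior points. The critical regions are polyhedral and cover $\mathbb R^n$, and on each of them $u$ is affine and $V_N$ is quadratic [2]. Let $\mu(N)\le\nu(N)$ be the number of distinct Hessians of $V_N$ on them. The linear parts of the feedback $u_0(\cdot)$ on them are the *gains*.

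Two observations will be used repeatedly. First, if the restriction of $V_N$ to a segment has $l$ different second derivatives on subintervals, then $\mu(N)\ge l$, because each subinterval contains a smaller one lying in a single region. The same applies to gains. Second, suppose that $U$ is a box and that $\gamma(\xi)$ is nonzero in every component in which $u(\xi)$ is at a bound. By continuity the pattern is then constant near $\xi$, and so it defines a critical region. We call such a pattern *strict*.

We begin with a scalar recursion. In this section, $\lambda=1/32$ and $I_0=[-\frac12,\frac12]$.

**LEMMA 2.1** (doubling of pieces). *Let $q\in[0,4]$, and let $W_0$ be a quadratic polynomial satisfying*

$$
W\ge0,\qquad0\le W''\le6,\qquad W(1/5)\le1/12 .\tag{4}
$$

*Define*

$$
W_{j+1}(\sigma)=\tfrac12q\sigma^2+\min_{v\ge0}\left\{\tfrac12(v-\sigma)^2+\lambda^2W_j(1+4\sigma-8v)\right\}.\tag{5}
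$$

*Let $\kappa_j(\sigma)$ be the minimizer, and put $\phi_j(\sigma)=1+4\sigma-8\kappa_j(\sigma)$. Then the following hold for all $j\ge0$.*

(a) *$W_j$ is convex and $C^1$, and it consists of $2^j$ quadratic pieces with distinct second derivatives. All breakpoints are interior to $I_0$. The function $\kappa_j$ has $2^j+1$ distinct slopes on $I_0$.*

(b) *$\phi_j\le2$ and $\kappa_j(\sigma)\le\max\{0,\sigma+\frac1{10}\}$.*

(c) *$I_0$ contains intervals $I_j^0$ and $I_j^1$, each mapped by $\phi_j$ monotonically onto $[-\frac35,\frac35]$. On $I^0_j$ one has $\kappa_j=0$, and the $v$-derivative of the minimand in (5) at $v=0$ is at least $\frac1{20}$. On $I^1_j$ one has $\kappa_j\ge\frac1{20}$.*

*Proof.* Suppose that $W_j$ satisfies (4) and the assertions about it in (a). A nonnegative function with a $6$-Lipschitz derivative satisfies $(W')^2\le12W$. Thus $|W_j'(1/5)|\le1$, and so $|W_j'|\le6$ on $[-\frac35,\frac35]$ and $|W_j'(2)|\le12$. The strictly decreasing function

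$$
\psi(z)=1-z-W_j'(z)/32
$$

therefore exceeds $\frac15$ on $[-\frac35,\frac35]$ and has its zero $z_j$ in $(\frac35,2)$.

With $z=1+4\sigma-8v$, the $v$-derivative of the minimand in (5) is $\psi(z)/4-v$. The optimal pairs $(\sigma,v)$ thus form two branches, both parameterized by $z\le z_j$:

$$
\sigma=\frac{z-1}4,\quad v=0,\qquad\text{and}\qquad\sigma=\frac{1-z}4-\frac{W_j'(z)}{64},\quad v=\frac{\psi(z)}4 .
$$

On the first branch $\sigma$ increases from $-\infty$ to $c_j=(z_j-1)/4\in(-\frac1{10},\frac14)$. On the second it decreases from $+\infty$ to $c_j$. For $|z|\le\frac35$ both values of $\sigma$ are interior to $I_0$. This proves (c) and $\phi_j\le2$.

The function $W_{j+1}$ is convex, with continuous derivative $q\sigma+\sigma-v+W_j'(z)/256$. Put $h=W_j''(z)$. On the first branch, $W_{j+1}''=q+1+h/64$ and $\kappa_j'=0$. On the second,

$$
W_{j+1}''=q+\frac h{64+4h},\qquad\kappa_j'=\frac{32+h}{32+2h}\in(0,1].
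$$

The last three nonconstant expressions are injective in $h\in[0,6]$, and the two expressions for $W''_{j+1}$ have disjoint ranges inside $[0,6]$. Since $z_j>\frac12$, each branch runs through all pieces of $W_j$. This gives (a) for $W_{j+1}$ and $\kappa_j$, as well as $\kappa_j(\sigma)\le\max\{0,\sigma-c_j\}$. Finally, $W_{j+1}\ge0$, and the choice $v=\frac15$ shows that $W_{j+1}(\frac15)\le q/50+\lambda^2/12\le\frac1{12}$. ∎

**THEOREM 2.2** (three states). *Let $U=[0,1]$, $Q=G=I$, and $R=1$, and let $x=(s,w,e)$ evolve by*

$$
s^+=\lambda(w+4s-8u),\qquad w^+=\lambda w,\qquad e^+=u-2s .\tag{6}
$$

(a) *For every $N$, one has $\mu(N)\ge2^N$, and the feedback has more than $2^{N-1}$ distinct gains.*

(b) *There is a neighborhood of these data $(A,B,Q,R,G)$ throughout which $\nu(N)\ge2^N$ for every $N$.*

*Proof.* We first take $U=[0,\infty)$. Let $\xi=(\sigma,1,0)$, and write $s_k=\lambda^k\sigma_k$ and $u_k=\lambda^kv_k$. Then $\sigma_{k+1}=1+4\sigma_k-8v_k$ and

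$$
\tfrac12\left(u_k^2+e_{k+1}^2+s_k^2\right)=\lambda^{2k}\left((v_k-\sigma_k)^2+\tfrac32\sigma_k^2\right).
$$

Hence $V_N(\xi)=2W_N(\sigma)+\text{const}$ and $u_0(\xi)=\kappa_{N-1}(\sigma)$, with $q=\frac32$ and $W_0(\sigma)=\sigma^2/4$. For $\sigma\in I_0$, Lemma 2.1(b) gives $u_0\le0.6$ and $u_k\le2.1\lambda^k$. The bound $u_k\le1$ is thus inactive, and (a) follows.

For (b) we again start with $U=[0,\infty)$. Write $J_N=\frac12u\cdot M_Nu+u\cdot F_N\xi+\cdots$, where the omitted term does not involve $u$. The matrix in (6) has spectral radius $\frac18$. Near the given data, $M_N$ and $F_N$ are therefore bounded and depend continuously on the data in operator norm, uniformly in $N$, and $M_N\ge RI$. In particular, $|u(\xi)|\le C|\xi|$. Adding the variational inequalities for two sets of data gives

$$
|u(\xi)-\widetilde u(\xi)|\le C\left(\|M_N-\widetilde M_N\|+\|F_N-\widetilde F_N\|\right)|\xi| .
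$$

So $u_0(\xi)$, $\gamma_0(\xi)$, and $x_1(\xi)$ change little with the data, uniformly in $N$ and in

$$
\xi\in\mathcal B=\{(s,1,e)\mid s\in I_0,\ |e|\le60\}.
$$

Let $\Psi_j(\xi)$ be the state $x_1(\xi)$ for the horizon $j+1$, divided by its $w$-component. For the data (6),

$$
\Psi_j(s,1,e)=\big(\phi_j(s),\,1,\,32(\kappa_j(s)-2s)\big),
$$

and the last entry is less than $52$ in modulus on $\mathcal B$. For all nearby data and all $j$, the following therefore hold on $\mathcal B$. The divisor is positive, the last entry of $\Psi_j$ is less than $60$ in modulus, and the first entry is within $\frac1{20}$ of $\phi_j(s)$. Moreover, by Lemma 2.1(c), $\gamma_0>0$ (so that $u_0=0$) when $s\in I_j^0$, and $u_0>0$ when $s\in I_j^1$.

We now use the standard argument for topological horseshoes [11]. Call a path in $\mathcal B$ a *crossing* if it joins the sides $s=\pm\frac12$. For $i=0,1$, a crossing has a subpath that lies over $I_j^i$ and joins its ends, and the image of this subpath under $\Psi_j$ contains a crossing. Apply this for $j=N-1,\dots,0$, with any choice of $i$ at each step. By the principle of optimality and the positive homogeneity of $u(\cdot)$, each of the $2^N$ patterns occurs as a strict pattern. Multiplying the initial state by a small positive number makes the bound $u_k\le1$ inactive. ∎

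In (a), a method that follows the solution along the segment $I_0\times\{(1,0)\}$, such as the online active set strategy [6], passes $2^N-1$ breakpoints. Part (a) remains true if $G$ solves the algebraic Riccati equation. Indeed, $W_0$ is then the infinite-horizon value of (5) without the constraint, and it satisfies (4) by the computations in Lemma 2.1. The neighborhood in (b) contains controllable plants with distinct positive eigenvalues, and these are sampled versions of continuous-time plants.

In Theorem 2.2 the origin is on the boundary of $U$. A saturated second input removes this feature.

*Example 2.3* (two symmetric inputs). Let $U=[-1,1]^2$, with controls $(u,u')$, and let $Q$, $G$, and $R$ be identity matrices. Consider the stable plant

$$
\begin{gathered}
s^+=\lambda\big(w+4s-8(u+d)\big),\qquad w^+=\lambda w,\qquad d^+=u',\\
e^+=u+2d-2s,\qquad f^+=s+2d,\qquad g^+=u'-r,\qquad r^+=\lambda r .
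\end{gathered}
$$

Take $s_0\in I_0$, $w_0=d_0=1$, and $e_0=f_0=g_0=0$. The only term of the cost that couples $r_0$ to the controls is $-r_0\sum\lambda^ku_k'$. For given $N$ and large $r_0$, it forces $u'_k=1$, and hence $d_k=1$, for all $k$. With $v=u+1\in[0,2]$,

$$
\tfrac12\left(u^2+(e^+)^2+(f^+)^2+s^2\right)=(v-s)^2+2s^2+3 .
$$

The proof of Theorem 2.2(a) now applies with $q=2$. So $\mu(N)\ge2^N$, and there are more than $2^{N-1}$ gains.

## 3. Value functions with nearly maximal complexity.

Example 2.3 spends half of the control components on producing a constant. The next result needs only one input and spends an arbitrarily small fraction of the steps. A matrix is called stable if its spectral radius is less than one.

**THEOREM 3.1** (lower bound). *Let $U=[-1,1]$, and let $p\ge8$ be an integer. There are data with $n=3p+4$, with $A$ stable, and with $Q$, $R$, $G$ positive definite, such that*

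$$
\nu(N)\ge\mu(N)\ge2^{(1-2/p)N-1}\quad\text{for all }N\ge1 .
$$

*Proof. Step 1: the plant and the cost.* The controlled part of the state is $X_k=(\eta_{k-1},\dots,\eta_{k-p-1})$, where

$$
\eta_k=\tfrac12\eta_{k-p}+u_k .\tag{7}
$$

This system is stable, and $u_k$ is a linear function of $X_{k+1}$. Consider the indefinite quadratic form

$$
\Lambda(X_{k+1})=\tfrac94\left(\eta_k^2+(\eta_k-\eta_{k-1})^2\right)-u_k^2 .
$$

The *symbol* of a form $\sum c_{ij}\eta_{k-i}\eta_{k-j}$, with $c_{ij}=c_{ji}$, is the function $\sum c_{ij}z^{i-j}$ on $|z|=1$. If two forms in $X_{k+1}$ have the same symbol, then their sums over $0\le k<N$ differ only by a form in $X_0$ and a form in $X_N$. This is because $\eta_{k-i}\eta_{k-i-l}-\eta_k\eta_{k-l}$ telescopes. The symbol of $\Lambda$ is

$$
\tfrac94\left(1+|1-z|^2\right)-\left|1-\tfrac12z^p\right|^2=\tfrac94|1-z|^2+\tfrac12|1+z^p|^2>0 .
$$

For small $\varepsilon>0$, it stays positive after $\varepsilon|1-\frac12z^p|^2+\varepsilon(p+1)$ is subtracted. By the Fejér–Riesz theorem, the difference is $|\sum_{i=0}^ph_iz^i|^2$ for some $h\in\mathbb R^{p+1}$. Put $R=\varepsilon$ and $Q_0=\varepsilon I+hh^*$. Then $Ru_k^2+X_{k+1}\cdot Q_0X_{k+1}$ has the same symbol as $\Lambda$.

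Choose $\tau_1,\tau_2\in(0,1)$ algebraically independent over the countable field $\mathbb F=\mathbb Q(\varepsilon,h_0,\dots,h_p)$. The uncontrolled part of the state is $E_k\in\mathbb R^{2p+3}$. It evolves by a stable invertible matrix and generates, depending on $E_0$,

- an arbitrary scalar sequence with $\rho_{k+p}=-2^{-p}\rho_k$,
- two scalar sequences $o_1\tau_1^k$ and $o_2\tau_2^k$, and
- a sequence $\omega_k=2^{-k}\omega_0$ in $\mathbb R^{p+1}$.

The number $\zeta_k=\rho_k+o_1\tau_1^k+o_2\tau_2^k$ is a linear function of $E_{k+1}$. With $x=(X,E)$, we can thus define constant matrices $Q$ and $G$ by

$$
x_{k+1}\cdot Qx_{k+1}=X_{k+1}\cdot Q_0X_{k+1}-2\zeta_ku_k+c|E_{k+1}|^2,\qquad x\cdot Gx=x\cdot Qx+2\,\omega\cdot X .
$$

Both are positive definite for large $c$. Up to terms that depend only on $\xi$,

$$
J_N=\sum_{k=0}^{N-1}\left(\tfrac12\Lambda(X_{k+1})-\zeta_ku_k\right)+\Theta(X_N)+\omega_N\cdot X_N ,\tag{8}
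$$

where $\Theta$ is a quadratic form.

*Step 2: the gradient.* Let $\eta,u,\beta$ be sequences on $\mathbb Z$ that satisfy (7) and

$$
\beta_k-\tfrac12\beta_{k+p}=\tfrac94\left(3\eta_k-\eta_{k-1}-\eta_{k+1}\right).\tag{9}
$$

Take $X_0$ from $\eta$, take $o_1=o_2=0$, and take any admissible $\rho$. We claim that $\omega_0$ can be chosen so that

$$
\partial J_N/\partial u_k=\beta_k-u_k-\rho_k,\qquad0\le k<N .\tag{10}
$$

Consider a variation $\delta u$ and the resulting $\delta\eta$, which vanishes for $k<0$. Summation by parts in (8) gives

$$
\delta J_N=\sum_{k=0}^{N-1}\tfrac94(3\eta_k-\eta_{k-1}-\eta_{k+1})\,\delta\eta_k-\sum_{k=0}^{N-1}(u_k+\rho_k)\,\delta u_k+(\omega_N+l)\cdot\delta X_N ,
$$

where the vector $l$ depends neither on the variation nor on $\omega_N$. By (9) and (7), the first sum equals $\sum_{k=0}^{N-1}\beta_k\delta u_k$ plus another such linear form in $\delta X_N$. Choosing $\omega_N$ to cancel both forms proves (10).

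*Step 3: many solutions.* Let $\bar u_k=(-1)^{\lfloor k/p\rfloor}$ and $b_k=2\bar u_k-\bar u_{k-1}-\bar u_{k+1}$. Call $k$ *forced* if $k\equiv0$ or $-1\pmod p$, and *free* otherwise. Then $b_k=2\bar u_k$ at forced steps and $b_k=0$ at free steps. At least $(1-2/p)N-1$ of the steps $0,\dots,N-1$ are free.

For a sequence $v$ supported in $\{0,\dots,N-1\}$, define the finite sums

$$
\eta'_k=-\sum_{j\ge1}2^jv_{k+jp},\qquad t_k=\frac94\sum_{i\ge0}2^{-i}\left(3\eta'_{k+ip}-\eta'_{k+ip-1}-\eta'_{k+ip+1}\right).
$$

Since $\bar u_{k+p}=-\bar u_k$, substitution shows that

$$
u=\bar u+v,\qquad\eta=\tfrac23\bar u+\eta',\qquad\beta=\bar u+b+t
$$

satisfy (7) and (9). Hence (10) becomes

$$
\partial J_N/\partial u_k=b_k+t_k-v_k-\rho_k .\tag{11}
$$

Note the sign of $v_k$, which is that of a concave cost.

The number $t_k$ depends only on the $v_l$ with $l>k$. Suppose that $|v_l|\le2^{-l}$ for those $l$. Then $|\eta'_l|\le2^{-l}/127$ for $l\ge k-1$, because $p\ge8$. Consequently,

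$$
|t_k|\le\frac94\cdot\frac{11}2\cdot\frac1{127}\cdot\frac{512}{511}\,2^{-k}<\frac1{10}\,2^{-k}.\tag{12}
$$

Let $\rho_k=\frac12\,2^{-k}\bar u_k$ at free steps and $\rho_k=2^{N+2}2^{-k}\bar u_k$ at forced steps. This sequence satisfies $\rho_{k+p}=-2^{-p}\rho_k$. Let $\alpha$ be any set of free steps in $\{0,\dots,N-1\}$. Going backward in $k$, define

$$
v_k=t_k-\rho_k\ \text{ for }k\in\alpha,\qquad v_k=0\ \text{ for }k\notin\alpha .
$$

By induction, $|v_k|\le2^{-k}$ and (12) hold for all $k$. There are three cases.

- If $k\in\alpha$, then $-\bar u_kv_k$ lies between $0.4\cdot2^{-k}$ and $0.6\cdot2^{-k}$. So $|u_k|<1$, and (11) vanishes.
- If $k\notin\alpha$ is free, then $u_k=\bar u_k$ and $\bar u_k\,\partial J_N/\partial u_k\le-0.4\cdot2^{-k}<0$.
- If $k$ is forced, then $u_k=\bar u_k$ and $\bar u_k\,\partial J_N/\partial u_k\le2+0.1-8<0$.

As $J_N(\xi,\cdot)$ is convex, $u$ is optimal for the initial state constructed. Its pattern is strict, and its set of unsaturated steps is exactly $\alpha$.

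*Step 4: distinct Hessians.* Let $M_\alpha$ be the Hessian of $J_N$ with respect to $(u_k)_{k\in\alpha}$. It is positive definite, with entries in $\mathbb F$. On the region found for $\alpha$, eliminating these variables gives

$$
\frac{\partial^2V_N}{\partial o_1\partial o_2}=c_N-\sum_{j,k\in\alpha}(M_\alpha^{-1})_{jk}\,\tau_1^j\tau_2^k ,
$$

where $c_N$ does not depend on $\alpha$. By algebraic independence, the value of the sum determines its coefficients. The coefficient of $\tau_1^k\tau_2^k$ is nonzero exactly when $k\in\alpha$. Different sets $\alpha$ thus give different Hessians. ∎

## 4. Upper bounds.

In this section $U$ is bounded, and $C$ denotes constants that depend only on the data. No stability, controllability, or detectability is assumed, and $\xi$ ranges over all of $\mathbb R^n$. The following lemma is proved in section 6.

**LEMMA 4.1** (clustering of optimal controls). *For $N\ge1$ and $\delta\in(0,1)$, the space $\mathbb R^n$ can be partitioned into at most $(CN^{2n+2}/\delta)^{2n}$ classes so that the following hold for any $\xi,\xi'$ in the same class.*

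(a) *$|u(\xi)-u(\xi')|\le C\sqrt{N\delta}$, in the Euclidean norm of $\mathbb R^{mN}$.*

(b) *If $v,v'$ are vertices of $U$ and $\gamma_k(\xi')\cdot(v-v')=0$, then $|\gamma_k(\xi)\cdot(v-v')|\le CN^{2n}\sqrt{N\delta}$.*

Let $f(U)$ be the largest number of faces of $U$ that contain a given vertex, counting the vertex and $U$ itself. For a box, and for any simple $m$-dimensional polytope however many facets it has, $f(U)=2^m$.

**THEOREM 4.2** (upper bound). *If $U$ is bounded, then $\nu(N)\le CN^{2n(2n+3)}f(U)^N$ for all $N\ge1$.*

*Proof.* The *star* of a vertex is $U$ with all faces that do not contain this vertex removed. The stars are relatively open and cover the compact set $U$. Hence there is $\varepsilon>0$ such that every subset of $U$ of diameter at most $\varepsilon$ lies in one star.

Apply Lemma 4.1 with $\delta$ equal to a small constant times $1/N$, so that the bound in (a) is at most $\varepsilon$. There are at most $CN^{2n(2n+3)}$ classes. Within a class, and for each $k$, the controls $u_k(\xi)$ lie in one star, and so in the relative interiors of at most $f(U)$ faces. Each class thus contributes at most $f(U)^N$ patterns. ∎

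**COROLLARY 4.3** (worst-case rate). *For $U=[-1,1]^m$, formula (2) holds. It also holds with $\mu$ in place of $\nu$, and with the supremum restricted to stable $A$ and positive definite $Q$, $G$. For $U=[0,1]^m$, the bound of Theorem 4.2 is attained up to its polynomial factor, with $n=3m$.*

*Proof.* Combine Theorem 4.2 with $m$ independent copies of the problem in Theorem 3.1 or Theorem 2.2. The value functions of the copies add, so the numbers of Hessians multiply. In the first case, let $p\to\infty$. ∎

By Theorem 2.2(b), exponential growth can persist under perturbation when the origin is on the boundary of $U$. For symmetric bounds it cannot. Suppose that $A$ is invertible. By (3), the Hamiltonian trajectory $z_k=(x_k,y_k)$ satisfies

$$
z_{k+1}=\mathcal Az_k+(Bu_k,0),\qquad\mathcal A=\begin{bmatrix}A&0\\(A^*)^{-1}Q&(A^*)^{-1}\end{bmatrix}.\tag{13}
$$

Let $c_i=(0,b_i)$, where $b_i$ is the $i$th column of $B$.

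*Assumption 4.4* (observability along progressions). The matrix $A$ is invertible, and for every $i$ and every integer $p\ge1$, the equations $c_i\cdot\mathcal A^{jp}z=0$, $j=0,\dots,2n-1$, imply $z=0$.

This assumption holds for almost all $(A,B,Q)$. It asks that countably many determinants, rational in the data, be nonzero, so one example suffices. Let $A$ be diagonal with distinct entries $a_j\in(0,1)$, let $Q=I$, and let all entries of $B$ equal $1$. Then $\mathcal A^p$ has simple eigenvalues, with eigenvectors $(e_j,e_j/(a_j^2-1))$ and $(0,e_j)$, none of which is orthogonal to $c_i$.

The assumption also holds for a sampled chain of integrators with one input and positive definite $Q$. There $\mathcal A$ is unipotent, so an eigenvector $(x,y)$ of $\mathcal A^p$ satisfies $Ax=x$ and $Qx=(A^*-I)y$. This gives $x\cdot Qx=0$, so $x=0$, and then $b_1\cdot y\ne0$ by controllability.

**THEOREM 4.5** (subexponential growth). *If $U=[-1,1]^m$ and Assumption 4.4 holds, then $\nu(N)^{1/N}\to1$.*

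*Proof.* Apply Lemma 4.1 with $\delta=N^{-4n-3}$. The number of classes is polynomial in $N$, and for large $N$ the bounds in (a) and (b) are at most $\frac12$. Fix a class and one of its members, with control $u$ and trajectory $z$. Let $D_i$ be the set of steps $k$ at which the status of the $i$th control (lower bound, interior, or upper bound) is not the same for all members. It suffices to show that $|D_i|=o(N)$, uniformly over the classes.

Let $k\in D_i$. By (a), the two opposite bounds cannot both occur at this step. So some member is at a bound, and some member is in the interior, where its partial derivative vanishes. By (a), (b), and (3), the fixed member satisfies

$$
|u_k|\ge\tfrac12,\qquad|c_i\cdot z_{k+1}|\le C .\tag{14}
$$

Fix $\theta>0$. By Szemerédi's theorem [20], there is an $l$ such that any set of at least $\theta l$ among $l$ consecutive integers contains an arithmetic progression of length $2n$. Divide the steps into blocks of length $l$ and a shorter remainder. Call a block *dense* if it contains at least $\theta l$ elements of $D_i$. A dense block contains $k,k+p,\dots,k+(2n-1)p\in D_i$ with $1\le p\le l$. The controls are bounded, so (13) and (14) give $|c_i\cdot\mathcal A^{jp}z_{k+1}|\le C_l$ for $j<2n$. Assumption 4.4 then gives $|z_{k+1}|\le C_l'$. Both constants depend only on $l$ and the data.

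Since $0\in U$, optimality gives $u_k\cdot B^*y_{k+1}\ge u_k\cdot Ru_k$. With (3), this yields the monotonicity property

$$
x_{k+1}\cdot y_{k+1}-x_k\cdot y_k=x_k\cdot Qx_k+u_k\cdot B^*y_{k+1}\ge u_k\cdot Ru_k .
$$

Let $k_1<\dots<k_d$ be the initial terms of the progressions, one from each dense block. Sum the last inequality over $k_1<k\le k_d$ and use (14). If $r$ is the least eigenvalue of $R$, we obtain $(d-1)r/4\le2(C_l')^2$. So $d$ is bounded independently of $N$ and of the class. As $|D_i|\le\theta N+(d+1)l$ and $\theta$ is arbitrary, the proof is complete. ∎

## 5. Continuous time.

Consider the value function

$$
V(\tau,\xi)=\min\left\{\int_\tau^T\ell(x,u)\,dt+g(x(T))\ \middle|\ \dot x=Ax+Bu,\ u(t)\in\mathbb R^m_+,\ x(\tau)=\xi\right\}.\tag{15}
$$

Here $\ell(x,u)=\frac12x\cdot Qx+u\cdot Sx+\frac12u\cdot Ru$ is a positive definite form, $g$ is finite and convex, and the minimum, over $L^2$ controls, is attained by strong convexity. The Hamiltonian

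$$
H(x,y)=y\cdot Ax-\tfrac12x\cdot Qx+\max_{u\ge0}\left\{u\cdot(B^*y-Sx)-\tfrac12u\cdot Ru\right\}
$$

is piecewise linear-quadratic with a Lipschitz gradient. If $\nabla g$ is Lipschitz, then so is $\nabla_\xi V(\tau,\cdot)$, by [8, Theorem 3.6].

The pieces of $V(\tau,\cdot)$ need not be quadratic [8, Example 3.4], so it is natural to count analytic pieces. In computed examples, continuous time has produced fewer regions than time grids; see Lamakani and Pistikopoulos [13]. We show that the number of pieces can nevertheless be exponential in $T-\tau$.

The tool is an inverse optimality result, proved in section 6. Related representations of piecewise affine maps by parametric programs, with constraints that involve the parameter, are due to Hempel, Goulart, and Lygeros [10].

**LEMMA 5.1** (prescribed optimal dynamics). *Let the components of $F:\mathbb R^n\to\mathbb R^n$ be obtained from linear functions by finitely many linear combinations, maxima, and minima. There are $m$, $A$, $B$, a number $\theta>0$, and a positive definite form $\ell$ with the following property. For all $\tau<T$ and $\xi$, every feasible pair in (15) satisfies*

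$$
\int_\tau^T\ell(x,u)\,dt+\tfrac12|x(T)|^2\ge\tfrac12|\xi|^2 .
$$

*Equality holds for exactly one control, and its arc solves $\dot x=F(x)-\theta x$.*

**THEOREM 5.2** (exponentially many analytic pieces). *There are a problem (15), with $n=5$ and $g(x)=\frac12|x|^2+\frac12\max\{x_1,0\}^2$, and a segment $\Sigma\subset\mathbb R^5$ such that, whenever $T-\tau=2\pi N$ with $N\ge1$ an integer, the restriction of $V(\tau,\cdot)$ to $\Sigma$ fails to be analytic at $2^N$ or more points.*

*Proof.* Write $x=(\sigma,a,b,c,w)$, $b_+=\max\{b,0\}$, and $[z]_r=\max\{-r,\min\{z,r\}\}$. Let $F$ be the right-hand side of

$$
\dot\sigma=6[a-\sigma]_{(-b)_+},\qquad\dot a=6\big[w-4|\sigma|-a\big]_{b_+},\qquad\dot b=c,\qquad\dot c=-b,\qquad\dot w=0 .\tag{16}
$$

Let $\Sigma=\{(\sigma,0,0,1,1)\mid|\sigma|\le\frac12\}$, and take $\tau=0$. Solutions of (16) that start on $\Sigma$ have $b=\sin t$ and $w=1$.

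Suppose that $(\sigma,a)$ is in the rectangle $\mathcal R=\{|\sigma|\le\frac12,\ |a|\le2\}$ at the start of a period. During the first half of the period, $\sigma$ is constant. The error $e=|1-4|\sigma|-a|\le3$ satisfies

$$
\dot e=-6\min\{e,\sin t\}\le-2e\sin t ,
$$

so it ends at or below $3\exp(-4)<\frac1{16}$. During the second half, $a$ is constant, and $|a-\sigma|$ ends below $\frac1{16}$ for the same reason. The period map thus sends $(\sigma,a)\in\mathcal R$ to a point $(\sigma',a')$ with

$$
|a'|\le2,\qquad\big|\sigma'-(1-4|\sigma|)\big|<\tfrac18 .
$$

A path in $\mathcal R$ that joins the sides $\sigma=\pm\frac12$ therefore has two disjoint subpaths, separated by a point with $\sigma=0$, whose images are again such paths. By induction, $\Sigma$ contains $2^N$ disjoint closed intervals on each of which $\sigma(2\pi N)$ takes both values $\pm\frac12$.

Take $A$, $B$, $\ell$, and $\theta$ from Lemma 5.1. Since $F$ is positively homogeneous, the solutions of $\dot x=F(x)-\theta x$ are those of (16) multiplied by $\exp(-\theta t)$. By the lemma and the form of $g$, the function $V(\tau,\xi)-\frac12|\xi|^2$ is nonnegative, and it vanishes exactly when the solution of (16) from $\xi$ has $\sigma(2\pi N)\le0$. On each of the $2^N$ intervals it thus vanishes on a subinterval without vanishing identically. So it is not analytic throughout any of them. ∎

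## 6. Convex analysis tools.

For unstable $A$, the Hessian of $J_N(\xi,\cdot)$ can be exponentially large in $N$. The first part of the next proof moves its large part into a linear term that ranges over a space of dimension at most $2n$. The second part shows that only polynomially large values of this term need to be distinguished.

*Proof* (Lemma 4.1). Split $\mathbb R^n=X^-\oplus X^+$ into $A$-invariant subspaces, corresponding to the eigenvalues of modulus at most $1$ and greater than $1$. Superscripts $\pm$ denote components. With $\zeta=x_0^-+x_N^+$, any trajectory satisfies $x_k=E_k\zeta+S_ku$, where

$$
E_k\zeta=A^k\zeta^-+A^{k-N}\zeta^+,\qquad S_ku=\sum_{j<k}A^{k-1-j}(Bu_j)^--\sum_{k\le j<N}A^{k-1-j}(Bu_j)^+ .
$$

Let $E$ and $S$ be these maps stacked over $k=0,\dots,N$. The blocks of $S$ have norm at most $CN^{n-1}$, so $\|S\|\le CN^n$. Put $\mathbf Q=\operatorname{diag}(Q,\dots,Q,G)$, $\mathbf R=\operatorname{diag}(R,\dots,R)$, and $M=\mathbf R+S^*\mathbf QS$. Then

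$$
M\ge\mathbf R,\qquad\|M\|\le CN^{2n}.
$$

The map $E_0$ is invertible, and

$$
J_N(\xi,u)=\tfrac12u\cdot\mathbf Ru+\tfrac12(E\zeta+Su)\cdot\mathbf Q(E\zeta+Su),\qquad\zeta=E_0^{-1}(\xi-S_0u).
$$

By the chain rule,

$$
\gamma(\xi)=Mu(\xi)-r(\xi),\qquad r(\xi)\in\mathcal L=\operatorname{range}(S^*\mathbf QE)+\operatorname{range}(S_0^*).\tag{17}
$$

The subspace $\mathcal L$ does not depend on $\xi$, and $\dim\mathcal L\le2n$.

Let $K-1$ be the maximum of $|(Mu)_k\cdot(v-v')|$ over $u\in U^N$, steps $k$, and vertices $v,v'$ of $U$. Then $K\le CN^{2n+1}$. On $\mathcal L$, consider the affine functions

$$
r\mapsto r_k\cdot(v-v')-j\delta,\qquad j\in\mathbb Z,\quad|j|\le\lceil K/\delta\rceil .
$$

There are at most $CN^{2n+2}/\delta$ of them. Put $\xi$ and $\xi'$ in the same class if each of these functions has the same sign ($-$, $0$, or $+$) at $r(\xi)$ and at $r(\xi')$. By induction on $h$, any $h$ affine functions on a space of dimension $d$ produce at most $(2h+1)^d$ sign vectors. This gives the asserted number of classes. Within a class, the numbers $r_k\cdot(v-v')$, truncated to $[-K,K]$, vary by at most $\delta$. So do the numbers

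$$
g_{k,v}=\min\Big\{K,\ \max_{v'}\,r_k\cdot(v'-v)\Big\}.
$$

By optimality and (17), $u_k=\sum_v\theta_{k,v}v$ is a convex combination of vertices that minimize $(Mu)_k\cdot v+\max_{v'}r_k\cdot(v'-v)$. The second term vanishes at some vertex. By the choice of $K$, a vertex at which it is at least $K$ is not a minimizer, either before or after truncation. Hence the same vertices minimize $(Mu)_k\cdot v+g_{k,v}$.

Let $u',\theta',g',r'$ belong to another member $\xi'$ of the class. Then

$$
\sum_{k,v}(\theta'_{k,v}-\theta_{k,v})\big((Mu)_k\cdot v+g_{k,v}\big)\ge0 .
$$

Adding the inequality with the roles of $\xi$ and $\xi'$ exchanged, we obtain

$$
(u-u')\cdot M(u-u')\le\sum_{k,v}(\theta'_{k,v}-\theta_{k,v})(g_{k,v}-g'_{k,v})\le2N\delta .
$$

This proves (a). Under the hypothesis of (b), $r'_k\cdot(v-v')=(Mu')_k\cdot(v-v')$ has modulus at most $K-1$. Since $\delta<1$, the number $r_k\cdot(v-v')$ is not truncated either, and it lies within $\delta$ of the former. By (17),

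$$
|\gamma_k(\xi)\cdot(v-v')|\le\delta+C\|M\|\,|u-u'| ,
$$

and (b) follows from (a). ∎

*Proof* (Lemma 5.1). Maxima and minima can be expressed through positive parts. So $F(x)=A_0x+Bu$, where $u\in\mathbb R^{2d}$ is computed from $x$ by a recursion

$$
u_{2i-1}=(a_i)_+,\qquad u_{2i}=(-a_i)_+,\qquad i=1,\dots,d,\tag{18}
$$

and $a_i$ is a linear function of $x,u_1,\dots,u_{2i-2}$. The quadratic form

$$
\pi_i=(u_{2i-1}-a_i)^2+(u_{2i}+a_i)^2-a_i^2=(u_{2i-1}-u_{2i}-a_i)^2+2u_{2i-1}u_{2i}
$$

is nonnegative for $u\ge0$, and it vanishes there exactly when the $i$th pair of equations (18) holds.

Choose $\varepsilon_1,\dots,\varepsilon_d>0$ successively so that, at $x=0$, the form $\sum_{j\le i}\varepsilon_j\pi_j$ is positive definite in $u_1,\dots,u_{2i}$. By the first expression for $\pi_i$, it is enough to take $\varepsilon_i$ so small that subtracting $\varepsilon_ia_i^2$ leaves the previous sum positive definite. Put

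$$
\pi=\sum_i\varepsilon_i\pi_i,\qquad A=A_0-\theta I,\qquad\ell(x,u)=\pi(x,u)-x\cdot(Ax+Bu).
$$

Since $\ell(0,\cdot)$ is positive definite, so is $\ell$ for large $\theta$. Along any feasible pair,

$$
\int_\tau^T\ell(x,u)\,dt+\tfrac12|x(T)|^2=\tfrac12|\xi|^2+\int_\tau^T\pi(x,u)\,dt .
$$

The last integral is nonnegative, and it vanishes exactly when (18) holds almost everywhere. In that case $\dot x=F(x)-\theta x$. This equation has a Lipschitz right-hand side, so it determines exactly one feasible pair. ∎
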